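\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{statement}{Statement}

\title{Impossible Classification Measures and\\ How to Rule Them Out with One Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A classification measure may be asked to reward corrections, to behave like a metric, and to give all random guesses the same expected score. G\"osgens, Zhiyanov, Tikhonov, and Prokhorenkova proved that these three requirements are incompatible. Can one see why without any computation? We give a proof that consists of comparing two sums: on average, a random prediction with one positive is strictly closer to a labeling with one positive than to a labeling with two. The triangle inequality compares the first two terms, and monotonicity compares the rest. The proof works for every number of elements $n\ge3$ and does not involve confusion matrices. For this reason, it also applies to arbitrary functions of two labelings and to cluster similarity indices.
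\end{abstract}

\section{Introduction}

A \emph{performance measure} turns a true and a predicted labeling into a score. Since there are many such measures, it is useful to choose among them by formal properties. G\"osgens, Zhiyanov, Tikhonov, and Prokhorenkova~\cite{good} carried out such an analysis and found its limit. Their \emph{impossibility theorem} says that a binary measure has to give up \emph{monotonicity}, \emph{distance}, or \emph{constant baseline}. The argument in~\cite{good} is the only proof of this theorem that we know of.\footnote{Earlier work is discussed further in Appendix~\ref{sec:related}.} It is short, but the contradiction comes out of an algebraic elimination among the values of the measure at several confusion matrices.

In this paper, we remove the algebra. The original proof fixes the true labeling and compares two random predictions. We instead fix the random prediction and compare two true labelings. The two expectations are then sums over the same outcomes, so they can be compared directly, and neither has to be evaluated. We keep the three labelings to which~\cite{good} applies the triangle inequality; our contribution is the comparison.

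Then, we look at the reach of this argument. It carries over to clustering once elements are replaced by pairs of elements. We also show that its one special ingredient, a predicted class of size one, cannot be avoided when $n\ge 11$. The proof of the theorem relies on neither of these additions.

\section{Performance measures}\label{sec:measures}

In this section, we fix the notation. There are $n$ elements $1,\dots,n$, and a \emph{binary labeling} marks each of them as positive (class $1$) or negative (class $0$). A labeling is \emph{unary} if it uses only one class. A \emph{measure} assigns a real number $M(A,B)$ to a true labeling $A$ and a predicted labeling $B$.

In~\cite{good}, the value $M(A,B)$ has to be determined by the \emph{confusion matrix}, whose entry $c_{ij}$ counts the elements labeled $i$ by $A$ and $j$ by $B$. We do not need this assumption.

\section{Properties of measures}\label{sec:properties}

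Let us recall the three properties. They are Definitions~5, 6, and~8 of~\cite{good}, phrased in terms of labelings.

\subsection{Distance}

\begin{definition}\label{def:distance}
A measure $M$ has the \emph{distance} property if $d=\alpha M+\beta$ is a metric on labelings for some constants $\alpha$ and $\beta$.
\end{definition}

For example, accuracy has this property, with $d$ being the Hamming distance.

\subsection{Monotonicity}

To \emph{resolve a disagreement} between $A$ and $B$ is to pick an element that they label differently and to change its label in one of them so that it matches the other. In the confusion matrix, this moves one unit from an off-diagonal entry $c_{ij}$ to $c_{ii}$ or $c_{jj}$.

\begin{definition}\label{def:monotonicity}
A measure $M$ is \emph{monotone} if resolving a disagreement between two non-unary labelings always strictly increases $M$.
\end{definition}

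If a monotone measure has the distance property and $n\ge3$, then such a step strictly \emph{decreases} $d$. Indeed, $\alpha<0$: non-unary labelings $A$ and $B$ that differ in one element satisfy $M(A,B)<M(B,B)$ and $d(A,B)>d(B,B)$. This agrees with the convention $d=c_{\max}-M$ used in~\cite{good}.

\subsection{Constant baseline}

\begin{definition}\label{def:baseline}
A measure $M$ has a \emph{constant baseline} if there is a constant $c_{\mathrm{base}}$ such that $\mathbb{E}[M(A,B)]=c_{\mathrm{base}}$ whenever $A$ is a fixed labeling, $0<k<n$, and $B$ is uniformly distributed over the labelings with $k$ positives.
\end{definition}

By linearity, $d=\alpha M+\beta$ then has a constant baseline too. We will only use the case $k=1$.

\section{A simple proof of the impossibility theorem}\label{sec:proof}

\begin{theorem}[G\"osgens et al.~\cite{good}]\label{thm:impossibility}
For every $n\ge3$, a monotone binary measure on $n$ elements cannot have both the distance property and a constant baseline.
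\end{theorem}

\begin{proof}
Suppose that it has both, and let $d$ be its metric. Let $S_i$ be the labeling whose only positive is $i$, and let $T$ be the labeling whose positives are $1$ and $2$. As $n\ge3$, none of them is unary. Then
\begin{align}
d(S_1,S_1)+d(S_1,S_2)&\le d(T,S_1)+d(T,S_2), \label{eq:triangle}\\
d(S_1,S_i)&<d(T,S_i)\qquad\text{for } i=3,\dots,n. \label{eq:monotone}
\end{align}
Here \eqref{eq:triangle} is the triangle inequality, since $d(S_1,S_1)=0$, and \eqref{eq:monotone} is monotonicity, since changing $T$ to $S_1$ resolves its disagreement with $S_i$ on element $2$. Adding up, we get
\[
\sum_{i=1}^n d(S_1,S_i)<\sum_{i=1}^n d(T,S_i).
\]
But the constant baseline with $k=1$ says that these two sums are equal.
\end{proof}

The condition $n\ge3$ is implicit in~\cite{good}, and it is necessary: for $n\le 2$, accuracy has all three properties. In the rest of this section, we compare the two proofs and give two further statements, which are proven in Appendix~\ref{app:analysis}.

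\paragraph{Discarding the computation}
In our notation, the proof in~\cite{good} takes $S_1$ as the true labeling and equates the baselines for $k=1$ and $k=2$. It then goes through four steps:
\begin{enumerate}
\item find the distribution of the confusion matrix for each of the two random predictions;
\item rearrange the equality of expectations into a linear relation among four values of $M$, with coefficients depending on $n$;
\item apply the triangle inequality to $S_1,T,S_2$, and merge two of its terms because their confusion matrices are transposes of each other;
\item eliminate the common terms of the two relations and cancel a factor $n-2$, which leaves a violation of monotonicity.
\end{enumerate}
Of these steps, we retain only the triangle inequality itself. For symmetric functions of the confusion matrix, the two proofs refute the same numerical equality, but ours writes it in a form where the terms are already matched. In particular, all three sides of the triangle $S_1,T,S_2$ occur in our two sums. In contrast, $d(T,S_2)$ occurs in neither expectation of~\cite{good}, so the identification in step~3 is needed there even if one specializes to $n=3$.

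\paragraph{Discarding confusion matrices}
Our proof never uses that permuting the elements preserves $M$. So, as written, it covers measures that give different weights to different elements. It also covers the multiclass definitions of~\cite{good}, which allow the additional classes to be empty. Finally, it applies to clustering, for which the three properties were formalized in~\cite{cluster}.

\begin{statement}\label{st:clustering}
For every $n\ge4$, a monotone cluster similarity index on $n$ elements cannot have both the distance property and a constant baseline.
\end{statement}

The index is not required to be pair-counting, so information-theoretic indices are included.

\paragraph{Discarding classes of size one}
Both proofs use predictions with a single positive, and the original one also uses predictions with two. We have seen that the latter can be dropped. Predictions with a class of size one cannot.

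\begin{statement}\label{st:singletons}
For every $n\ge11$, there is a function of the binary confusion matrix that is monotone, has the distance property, and satisfies Definition~\ref{def:baseline} restricted to $2\le k\le n-2$.
\end{statement}

Thus, for such $n$, every proof of Theorem~\ref{thm:impossibility} must invoke the baseline for $k=1$ or for its mirror image $k=n-1$. Ours invokes it for $k=1$ alone.

\section{Conclusion and future work}

The impossibility theorem has a simple cause. In a monotone metric, adding a second positive to a labeling moves it away from the one-positive predictions on average, and a constant baseline forbids this. The same cause is at work for clusterings.

Statement~\ref{st:singletons} suggests a question for future work. The measure constructed for it is artificial, since all its nonzero distances lie between $1$ and $2$. It would be interesting to know whether a practically useful monotone metric can have an exact baseline once very small predicted classes are excluded.

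\appendix

\section{Related work}\label{sec:related}

The closest work is~\cite{good}. The theorem and the definitions come from there, and so do the triangle behind~\eqref{eq:triangle} and, up to transposition, the instance of monotonicity in~\eqref{eq:monotone}. The way we read~\eqref{eq:triangle} is a folklore fact about medians: the total distance to two points of a metric space is minimized at either of them. Versions of monotonicity and of correction for chance also appear among the axioms of Sebastiani~\cite{sebastiani} and Opitz~\cite{opitz}. Lippitt et al.~\cite{lippitt} study correction for chance under more general random models.

For clustering, the tension between being a metric and being corrected for chance has been observed for particular indices. Vinh et al.~\cite{vinh} note it for adjusted information-theoretic measures. G\"osgens et al.~\cite{cluster} check a long list of indices, none of which has all three properties. We are not aware of an earlier proof of Statement~\ref{st:clustering} for arbitrary indices. Meil\u{a}~\cite{meila} proves an impossibility theorem for comparing clusterings with different requirements, namely alignment with the partition lattice, convex additivity, and boundedness.

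\section{Proofs of the additional statements}\label{app:analysis}

\subsection{Cluster similarity indices}

We first recall the definitions from~\cite[Sections 4.4--4.6]{cluster}. An index is a real function $V(A,B)$ of two partitions of $\{1,\dots,n\}$. We call a partition \emph{nontrivial} if it has more than one and fewer than $n$ clusters. Two partitions \emph{agree} on a pair of elements if both join it or both separate it.
\begin{itemize}
\item \emph{Distance} means that some $d=\alpha V+\beta$ is a metric.
\item \emph{Monotonicity} means that $V(A,B')>V(A,B)$ and $V(B',A)>V(B,A)$ whenever $A$ is nontrivial, $B'\ne B$, and $B'$ agrees with $A$ on every pair on which $B$ does.
\item \emph{Constant baseline} means that $\mathbb{E}[V(A,B)]$ takes the same value for all nontrivial $A$ and all distributions of $B$ that give equal probabilities to partitions with equal cluster sizes.
\end{itemize}

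\begin{proof}[Proof of Statement~\ref{st:clustering}]
Suppose that $V$ has all three properties. List the $N=\binom n2$ pairs of elements as $e_1,\dots,e_N$, with $e_1=\{1,2\}$ and $e_2=\{3,4\}$. Let $S_i$ be the partition that joins only $e_i$, and let $T$ join only $e_1$ and $e_2$. These partitions are nontrivial since $n\ge4$.

For $i\ne2$, changing $T$ to $S_1$ resolves its disagreement with $S_i$ on $e_2$ and affects no other pair, so $V(S_1,S_i)>V(T,S_i)$. The case $i=1$ shows that $\alpha<0$, and the other cases then give~\eqref{eq:monotone} for $i=3,\dots,N$. Adding the triangle inequality~\eqref{eq:triangle}, we get $\sum_{i=1}^N d(S_1,S_i)<\sum_{i=1}^N d(T,S_i)$. The $S_i$ are exactly the partitions with cluster sizes $2,1,\dots,1$, so this contradicts the constant baseline.
\end{proof}

\subsection{A monotone metric with a restricted constant baseline}

We combine a nearly discrete metric with the Symmetric Balanced Accuracy of~\cite{good}.

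\begin{proof}[Proof of Statement~\ref{st:singletons}]
Let $a_i$ and $b_i$ be the sizes of class $i$ in $A$ and $B$, and put
\[
R(A,B)=\frac{c_{00}}{a_0}+\frac{c_{11}}{a_1}+\frac{c_{00}}{b_0}+\frac{c_{11}}{b_1}.
\]
As in~\cite{good}, we read $c_{ii}/a_i$ as $b_i/n$ if $a_i=0$, and $c_{ii}/b_i$ as $a_i/n$ if $b_i=0$. Then $R$ is symmetric, $0\le R\le4$, and $R(B,B)=4$ for non-unary $B$. Let $\varepsilon(A,B)=1/\bigl(\binom nk-1\bigr)$ if $a_1=b_1=k$ with $2\le k\le n-2$, and let $\varepsilon(A,B)=0$ otherwise. For $n\ge11$,
\begin{equation}\label{eq:epsilon}
0\le\varepsilon(A,B)\le\frac{1}{\binom n2-1}<\frac1{5(n-1)}.
\end{equation}
We take $M=-d$, where $d(A,A)=0$ and
\[
d(A,B)=1+\varepsilon(A,B)+\frac{4-R(A,B)}{5}\qquad\text{for }A\ne B.
\]
This is a symmetric function determined by the confusion matrix. For $A\neq B$, its values lie in $[1,2]$, so it is a metric.

Next, we check monotonicity. Let $A$ and $B$ be non-unary. By symmetry, we may assume that the disagreement is resolved in $B$, by moving an element from class $j$ to its true class $i$. If the labelings become equal, then $d$ drops to zero. Otherwise, consider the four terms of $R$. The term $c_{ii}/a_i$ grows by $1/a_i\ge1/(n-1)$, and $c_{jj}/a_j$ is unchanged. The term $c_{ii}/b_i$ becomes $(c_{ii}+1)/(b_i+1)$, which is no smaller. The term $c_{jj}/b_j$ becomes $c_{jj}/(b_j-1)$ if $b_j>1$, and it was zero if $b_j=1$, so it does not decrease either. Hence $(4-R)/5$ drops by at least $1/(5(n-1))$, which by~\eqref{eq:epsilon} exceeds any increase in $\varepsilon$.

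Finally, fix $A$ and let $B$ be uniform over the labelings with $k$ positives, where $2\le k\le n-2$. Since $B$ is non-unary,
\[
d(A,B)=\mathbf{1}\{A\ne B\}\bigl(1+\varepsilon(A,B)\bigr)+\frac{4-R(A,B)}5 .
\]
The first summand has expectation $1$. Indeed, it is identically $1$ if $a_1\ne k$, and otherwise its expectation is $\frac{K-1}{K}\cdot\frac{K}{K-1}$ with $K=\binom nk$. Moreover, $\mathbb{E}[c_{ii}]=a_ib_i/n$, so $\mathbb{E}[R]=\sum_i(b_i+a_i)/n=2$; our convention makes this valid for unary $A$ as well. Thus $\mathbb{E}[d(A,B)]=7/5$, regardless of $A$, $k$, and $n$.
\end{proof}

\end{document}
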